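\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\vn}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\prooftheo}[1]{\medskip\noindent\textbf{Proof of Theorem \ref{#1}.} }
\newcommand{\prooflem}[1]{\noindent\textbf{Proof of Lemma \ref{#1}.} }

\title{\bf Survival of $\gamma$-reflected Processes with fBm Input\\ under Heavy Taxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Let $W_\gamma(t)=Y_H(t)-\gamma\inf_{s\in[0,t]}Y_H(s)$, where $Y_H$ is a fractional Brownian motion with Hurst index $H$ and a negative linear trend. Then $u-W_\gamma$ is a risk process taxed at rate $\gamma$. For $H=1/2$ the tax identity of Albrecher and Hipp says that taxation raises the survival probability to the power $1/(1-\gamma)$. We find what replaces this identity for $H\ne1/2$, on the logarithmic scale, as $\gamma\uparrow1$ with $u$ bounded. For fixed $u$ and $H<1/2$ the power persists, but its base is given by the overflow rates of the fractional Brownian queue. For fixed $u$ and $H>1/2$ the logarithm of the survival probability is asymptotic to an explicit multiple of $(1-\gamma)^{2H-2}\log\frac1{1-\gamma}\log\log\frac1{1-\gamma}$, independent of $u$ and of the trend. For every fixed $\gamma<1$ the survival probability has a persistence exponent as $u\downarrow0$, and we find the exact growth of this exponent as $\gamma\uparrow1$. For $\gamma=1$ we obtain the logarithmic tail asymptotics of the time to overflow a fixed buffer.

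\section{Introduction}

Consider a standard fractional Brownian motion (fBm) $\{X_H(t),t\ge0\}$ with Hurst index $H\in(0,1)$, that is, a continuous centered Gaussian process with covariance
$$\Sigma(t,s)=\tfrac12\big(t^{2H}+s^{2H}-|t-s|^{2H}\big).$$
For $Y_H(t)=X_H(t)-ct$ and $\gamma\in[0,1]$, the $\gamma$-reflected process is
$$W_\gamma(t)=Y_H(t)-\gamma\inf_{s\in[0,t]}Y_H(s),\qquad t\ge0.$$
The process $u-W_\gamma$ is the surplus of an insurer with initial capital $u$ and premium rate $c$, who pays the fraction $\gamma$ of each new record profit as tax. The process $W_1$ is the content of an initially empty fluid queue. We study the {\it survival probability}
$$\phi_{\gamma,T}(u)=\PP\Big(\sup_{t\in[0,T]}W_\gamma(t)\le u\Big),\qquad u>0,\quad T\in(0,\infty].$$

The basic result on this model of taxation is the {\it tax identity}
\begin{equation}\label{tax}
\phi_{\gamma,\infty}(u)=\phi_{0,\infty}(u)^{1/(1-\gamma)},\qquad \gamma\in[0,1).
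\end{equation}
It was discovered in \cite{AH} and holds for spectrally negative L\'evy risk processes \cite{ARZ}, in particular for $H=1/2$. Its proofs use the Markov property. For fBm it was shown in \cite{HJP} that, for fixed $\gamma\in(0,1)$ and $c>0$,
\begin{equation}\label{equiv}
1-\phi_{\gamma,\infty}(u)\sim\mathcal P_{2H}^{(1-\gamma)/\gamma}\,\big(1-\phi_{0,\infty}(u)\big),\qquad u\to\infty,
\end{equation}
where $\mathcal P$ is a Piterbarg constant. Liu, Hashorva and Ji \cite{LHJ}, whose paper is our starting point, proved such equivalences for surplus dependent horizons. General Gaussian inputs are treated in \cite{DHL}.

In these results the survival probability tends to one, so \eqref{equiv} corresponds only to the linearization of \eqref{tax}. The power in \eqref{tax} becomes visible when survival is unlikely, that is, when the tax is heavy or the capital is small. To our knowledge, neither regime has been treated for $H\ne1/2$ and $\gamma\in(0,1)$. Survival is then an intersection of many dependent constraints, and the double sum method behind \eqref{equiv} does not apply.

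We show that under heavy taxation the power in \eqref{tax} persists precisely when the input has no long memory. Put $\vn=1-\gamma$. For fixed $u,c>0$ and $\gamma\uparrow1$, Theorem \ref{T4} gives
$$-\log\phi_{\gamma,\infty}(u)\sim\begin{cases}\dfrac1{c\,\vn}\displaystyle\int_u^\infty\lambda(x)\,dx,&H<1/2,\\[3mm]
D_H\,\vn^{2H-2}\log\frac1\vn\,\log\log\frac1\vn,&H>1/2.\end{cases}$$
Here $D_H$ is explicit, and $\lambda(x)$ is the exponential decay rate of the probability that $W_1$ stays below $x$ for a long time. For fixed $\gamma<1$, Theorem \ref{T2} gives $\phi_{\gamma,T}(u)=u^{\theta_H(\gamma)/H+o(1)}$ as $u\downarrow0$. The identity \eqref{tax} would predict $\theta_H(\gamma)=(1-H)/\vn$. We prove instead that, as $\gamma\uparrow1$, the exponent grows like $\vn^{-2/(1+2H)}$ for $H<1/2$ and like $\vn^{2H-2}\log(1/\vn)$ for $H>1/2$, and we identify both constants. The central result, Theorem \ref{T1}, is uniform in the capital, the premium rate and the horizon.

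The closest earlier results concern the untaxed process. Molchan \cite{Mol} proved that $\theta_H(0)=1-H$, and sharp asymptotics for $\gamma=c=0$ were recently obtained in \cite{Mon,HN}. For the level persistence of stationary Gaussian processes, existence of exponents without positive correlations is proved in \cite{FFMuk}. Our arguments for $H>1/2$ use the mechanism of entropic repulsion, known from \cite{BDZ} and, for long memory processes and fields, from \cite{DM,FFM}. Here it acts on a two-parameter family of constraints, and it forces a differential inequality on the path instead of a minimal height. For $H<1/2$ we use the small ball theory of \cite{LL,LifL}.

The paper is organized as follows. Section 2 states the results and Section 3 proves them. The Appendix contains the auxiliary estimates that do not involve the reflection.

\section{Main Results}

Two constants will appear. The first is the {\it small ball constant}
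\begin{equation}\label{kappa}
\kappa=\kappa_H=-\lim_{x\downarrow0}x^{1/H}\log\PP\Big(\sup_{t\in[0,1]}|X_H(t)|\le x/2\Big)\in(0,\infty),
\end{equation}
which exists by \cite{LL}. The second is
$$\sigma^2=\sigma_H^2=\int_\R\rho(r)\,dr=\frac{2\,\Gamma(1-H)\Gamma(2H)}{\Gamma(1+H)},\qquad \rho(r)=e^{-Hr}\Sigma(e^r,1).$$
The function $\rho$ is the covariance of the stationary process $e^{-Hr}X_H(e^r)$. It is positive and decays exponentially, and its integral is computed by the substitution $s=e^{-|r|}$ and one integration by parts. With $\vn=1-\gamma$ put
\begin{align*}
A&=\Big(\frac{\kappa\sigma^2}H\Big)^{\frac H{1+2H}}\vn^{-\frac1{1+2H}},&\Theta_H(\gamma)&=\frac{(1+2H)A^2}{2\sigma^2},&&\text{if }H<1/2,\\
A&=\Big(\frac{1-H}\vn\Big)^{1-H}\sqrt{(4H-2)\log(1/\vn)},&\Theta_H(\gamma)&=\frac{A^2}{2\sigma^2},&&\text{if }H>1/2.
\end{align*}
We allow $c\ge0$ and $T\in(0,\infty]$, always excluding $(c,T)=(0,\infty)$, and define
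\begin{equation}\label{Lambda}
t_-=\Big(\frac u{\vn A}\Big)^{1/H},\qquad t_+=\min\Big\{T,\Big(\frac Ac\Big)^{1/(1-H)}\Big\},\qquad\Lambda=\log\frac{t_+}{t_-}.
\end{equation}

\begin{theo}\label{T1}
Let $H\ne1/2$. Let $\gamma\uparrow1$, and let $u,c,T$ vary in any way such that $\Lambda\to\infty$. Then
$$-\log\phi_{\gamma,T}(u)=\Theta_H(\gamma)\,\Lambda\,(1+o(1)).$$
That is, the $o(1)$ term is at most $\eta$ in absolute value whenever $\gamma_0(H,\eta)\le\gamma<1$ and $\Lambda\ge\Lambda_0(H,\eta)$.
\end{theo}

The next theorem concerns small capital.

\begin{theo}\label{T2}
i) For all $H\in(0,1)$ and $\gamma\in[0,1)$ there is $\theta_H(\gamma)\in[1-H,\infty)$ such that, for any fixed $c$ and $T$,
$$\phi_{\gamma,T}(u)=u^{\theta_H(\gamma)/H+o(1)},\qquad u\downarrow0.$$
ii) As $\gamma\uparrow1$,
$$\theta_H(\gamma)\sim\begin{cases}
\dfrac{1+2H}{2\sigma^2}\Big(\dfrac{\kappa\sigma^2}H\Big)^{\frac{2H}{1+2H}}\vn^{-\frac2{1+2H}},&H<1/2,\\[3mm]
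\dfrac1{2\vn},&H=1/2,\\[3mm]
\dfrac{(2H-1)(1-H)^{2-2H}}{\sigma^2}\,\vn^{2H-2}\log\dfrac1\vn,&H>1/2.\end{cases}$$
\end{theo}

For $\gamma=1$, the function $T\mapsto\phi_{1,T}(u)$ is the tail of the time at which the queue first exceeds $u$.

\begin{theo}\label{T3}
Fix $u,c>0$ and let $T\to\infty$.

i) If $H<1/2$, then $\lambda(u)=-\lim T^{-1}\log\phi_{1,T}(u)$ exists and lies in $(0,\infty)$. The function $\lambda$, which depends on $H$ and $c$, is convex, nonincreasing and integrable at infinity.

ii) If $H>1/2$, then
$$-\log\phi_{1,T}(u)\sim\frac{H\,\Gamma(3/2-H)}{4\,\Gamma(H+1/2)\Gamma(3-2H)}\Big(\frac{1-H}u\Big)^{2/H-2}\,T^{2-2H}\big((4H-2)\log T\big)^{1/H}.$$
\end{theo}

We now state the counterpart of \eqref{tax}. Let $(\HH,\|\cdot\|)$ be the Cameron--Martin space of $X_H$ on $[0,\infty)$. For $y\in(0,\infty]$ set
$$\mathcal J(y)=\inf\Big\{\frac y2\|h\|^2+\kappa\int_0^\infty(1+t+h(t))^{-1/H}dt:\ h\in\HH,\ t+h(t)\text{ is nondecreasing}\Big\}.$$
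We use the convention $\infty\cdot0=0$, so that $\mathcal J(\infty)=\kappa H/(1-H)$.

\begin{theo}\label{T4}
Fix $c>0$ and let $\gamma\uparrow1$.

i) If $H>1/2$, then, locally uniformly in $u\in(0,\infty)$,
$$-\log\phi_{\gamma,\infty}(u)\sim D_H\,\vn^{2H-2}\log\frac1\vn\,\log\log\frac1\vn,\qquad D_H=\frac{(2H-1)(1-H)^{1-2H}}{2H\sigma^2}.$$

ii) If $H<1/2$, then, locally uniformly in $u\in(0,\infty)$,
$$\phi_{\gamma,\infty}(u)^{1-\gamma}\to\exp\Big(-\frac1c\int_u^\infty\lambda(x)\,dx\Big)\in(0,1).$$

iii) If $H<1/2$, $u\to0$ and $(cu^{1/H-1})^{1+2H}\vn^{2H-1}\to y\in(0,\infty]$, then
$$-\log\phi_{\gamma,\infty}(u)\sim\mathcal J(y)\,\frac{u^{1-1/H}}{c\,\vn}.$$
\end{theo}

\noindent{\bf Remarks.} {\it a) For $T=\infty$ and fixed $c>0$, Theorems \ref{T1} and \ref{T4} cover, up to passing to subsequences, every way in which $u$ can stay bounded as $\gamma\uparrow1$. Indeed, for $H>1/2$ one always has $\Lambda\to\infty$. For $H<1/2$ the quantity tending to $y$ in iii) equals $H^{-1}\kappa\sigma^2e^{-(1-H)(1+2H)\Lambda}$, so the missing case $y=0$ is the case $\Lambda\to\infty$.

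b) No other power repairs \eqref{tax}. Let $H\ne1/2$ and $c>0$. For $\gamma$ close enough to $1$ there is no $p$ such that $\phi_{\gamma,\infty}(u)=\phi_{0,\infty}(u)^p$ for all $u$. Indeed, letting $u\downarrow0$ would give $p=\theta_H(\gamma)/(1-H)$, so $-\log\phi_{\gamma,\infty}(1)$ would be of order $\Theta_H(\gamma)$. By Theorem \ref{T4} it is of smaller order if $H<1/2$ and of larger order if $H>1/2$.

c) In the proof of Theorem \ref{T1}, survival is achieved by making the pre-tax profit grow like $At^H$ between the times $t_-$ and $t_+$. For $H<1/2$ the fluctuations around this curve are confined to a narrow tube. For $H>1/2$ the curve is so steep that controlling the fluctuations has negligible cost.

d) All our asymptotics are logarithmic. We do not obtain closed forms for $\kappa$, for $\lambda$, or for $\theta_H(\gamma)$ at a fixed $\gamma\in(0,1)$ when $H\ne1/2$.}

\section{Proofs}

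We write $B=-X_H$. The letter $C$ denotes positive constants that may change from line to line. They may depend on $H$ and on the parameters held fixed in the argument at hand. We use the following standard facts; see \cite{Lif} for those given without a reference.

\medskip\noindent{\bf F1.} There are a two-sided Brownian motion $Z$ and a constant $d_H$ such that
$$B(t)=\int_\R K(t,y)\,dZ(y),\qquad K(t,y)=d_H\big((t-y)_+^{H-1/2}-(-y)_+^{H-1/2}\big).$$
Note that $K(t,y)-K(s,y)=K(t-s,y-s)$. Let $\FF_t$ be generated by the increments of $Z$ on $(-\infty,t]$. The process $\mathcal R(t)=\int_0^tK(t,y)\,dZ(y)$ satisfies \eqref{kappa} with the same constant $\kappa$; see \cite{LL,LS}.

\medskip\noindent{\bf F2.} The space $\HH$ consists of the functions $h(t)=\EE(B(t)G)$, with $G$ in the closed linear span of $B$, and $\|h\|^2=\EE G^2$. The norm is invariant under $h\mapsto r^{-H}h(r\,\cdot)$. The space contains $\int_0^t\varphi(s)ds$ for every $\varphi\in C_c^\infty(\R)$. For $h\in\HH$ and a measurable set $S$ of paths,
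\begin{gather}
\PP(B-h\in S)\ge e^{-\|h\|^2/2}\,\PP(B\in S)\qquad\text{if }S=-S,\label{sym}\\
\Big|\sqrt{-2\log\PP(B+h\in S)}-\sqrt{-2\log\PP(B\in S)}\Big|\le\|h\|\qquad\text{if either probability is positive}.\label{CM}
\end{gather}
The latter follows from the Cameron--Martin formula and H\"older's inequality, as in \cite{AD}.

\medskip\noindent{\bf F3.} (Gaussian correlation inequality \cite{Roy}.) If $S_1,S_2,\dots$ are closed, convex and symmetric sets of paths, then $\PP(B\in\bigcap S_i)\ge\prod\PP(B\in S_i)$.

\medskip\noindent{\bf F4.} Let $\zeta$ be a continuous centered Gaussian field on a unit interval or unit square, with $\|\zeta(x)\|_2\le v\le1$ and $\|\zeta(x)-\zeta(x')\|_2\le C|x-x'|^H$. The increments are then also bounded by $C\sqrt v\,|x-x'|^{H/2}$ in $L^2$. Hence Dudley's bound and the Borell--TIS inequality give
$$\PP(\sup|\zeta|>y)\le e^{-y^2/(8v^2)}\qquad\text{for }y\ge C\sqrt v.$$

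\medskip
For $\gamma<1$ and an interval $I$, let $\CC(I)$ be the set of continuous functions $z$ with $z(t)\ge\gamma z(s)$ for all $s\le t$ in $I$. It is a convex cone whose elements are nonnegative on $I$. Since $W_\gamma(t)=\sup_{s\le t}(Y_H(t)-\gamma Y_H(s))$, we have
\begin{equation}\label{cone}
\phi_{\gamma,T}(u)=\PP\big(V\in\CC([0,T])\big),\qquad V(t)=\frac u\vn+ct+B(t).
\end{equation}
Moreover, since $1-\vn/2\ge\gamma(1+\vn/2)$,
\begin{equation}\label{tube}
f\ge0\text{ nondecreasing and }|z|\le\vn f/2\text{ on }I\quad\Longrightarrow\quad f+z\in\CC(I).
\end{equation}
We first construct the curve that a surviving path will follow.

\begin{lem}\label{Lshift}
Let $H\in(0,1)$, $\gamma\in[0,1)$, $\eta\in(0,1)$ and $q\in(1,2]$. Let $A>0$ be arbitrary, define $t_\pm$ and $\Lambda$ by \eqref{Lambda}, and assume $\Lambda\ge1$. There is $h\in\HH$ with
$$\|h\|^2\le(1+2\eta)^2A^2\sigma^{-2}(\Lambda+C)$$
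such that $f(t)=u/\vn+ct+h(t)$ satisfies, on $(0,T)$,
\begin{equation}\label{fprime}
f'(t)\ge\max\{(1+\eta)HA(t_-+t)^{H-1},\,c/2\},\qquad f(t)\ge A(t_-+t)^H.
\end{equation}
Further, with $s_0=0$ and $s_j=t_-q^{j-1}$ for $j\ge1$,
\begin{equation}\label{sums}
\sum_{s_j<t_+}\frac{s_{j+1}-s_j}{f(s_j)^{1/H}}\le\frac{q(\Lambda+1)}{A^{1/H}},\qquad\sum_{t_+\le s_j<T}\frac{s_{j+1}-s_j}{f(s_j)^{1/H}}\le\frac C{A^{1/H}}.
\end{equation}
Here $C$ depends only on $H,\eta,q$.
\end{lem}

\prooflem{Lshift} For a large $N=N(H,\eta)$ put $a=t_-/N^2$, $b=N^2t_+$ and
$$h(t)=(1+2\eta)A\sigma^{-2}\int_a^b\Sigma(t,s)s^{-H-1}ds.$$
As $\rho\ge0$, the variance of $\int_a^bB(s)s^{-H-1}ds$ is at most $\sigma^2\log(b/a)$. This gives the bound on $\|h\|$. Next,
$$h'(t)=(1+2\eta)A\sigma^{-2}t^{H-1}\int_{a/t}^{b/t}\omega(x)\,dx,\qquad\omega(x)=H\big(1+\operatorname{sgn}(x-1)|x-1|^{2H-1}\big)x^{-H-1}.$$
The function $\omega$ is integrable, and $\int_0^\infty\omega=H\sigma^2$ because $\int_0^\infty\Sigma(t,s)s^{-H-1}ds=\sigma^2t^H$. It has constant sign on $(0,1)$, and $\omega(x)\ge Hx^{H-2}$ for $x>1$. Hence there is $N_0\ge1$ such that $\int_x^y\omega\ge0$ whenever $0\le x\le y$ and $y\ge N_0$. For $N$ large we distinguish three ranges.

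If $t_-/N\le t\le Nt_+$, then $[a/t,b/t]\supset[1/N,N]$, so $h'(t)\ge(1+\eta)HAt^{H-1}$.

If $t<t_-/N$, the part of the integral up to $N_0t_-/(Nt)$ is nonnegative. Therefore
$$h'(t)\ge HA\sigma^{-2}\int_{N_0t_-/N}^{t_-}s^{H-2}ds\ge2HAt_-^{H-1}.$$

If $Nt_+<t<T$, then $c=At_+^{H-1}$ and $|h'(t)|\le CAt^{H-1}\le CcN^{H-1}$, with $C$ independent of $N$. Thus $f'(t)\ge c/2\ge2HAt^{H-1}$.

This proves the first bound in \eqref{fprime}. The second follows since $f(0)=At_-^H$. In the first sum of \eqref{sums}, the term $j=0$ equals $A^{-1/H}$. There are at most $1+\Lambda/\log q$ further terms, each at most $(q-1)A^{-1/H}$, and $q-1\le q\log q$. If the second sum is not empty, then $c=At_+^{H-1}$. As $f(t)\ge ct/2$, its $j$th term is at most $CA^{-1/H}(s_j/t_+)^{1-1/H}$, and the claim follows. \QED

By \eqref{cone} and \eqref{tube}, survival occurs if $|B-h|\le\vn f/2$ on $[0,T]$. Apply \eqref{sym}, Lemma \ref{Ltube} with $w=\vn f$, and \eqref{sums}, taking $q$ close to $1$ and renaming $\eta$. For all $H\in(0,1)$, $\gamma\in[0,1)$ and $A>0$ with $\Lambda\ge1$ we obtain
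\begin{equation}\label{upper}
-\log\phi_{\gamma,T}(u)\le(1+\eta)\Big(\frac{A^2}{2\sigma^2}+\kappa(\vn A)^{-1/H}\Big)(\Lambda+C)+C\Lambda,\qquad C=C(H,\eta).
\end{equation}

\prooftheo{T1} We work along a sequence with $\vn\to0$ and $\Lambda\to\infty$. Write $\phi=\phi_{\gamma,T}(u)$ and $\Theta=\Theta_H(\gamma)$, and take $A$ as in Section 2. For $H<1/2$, differentiation shows that
\begin{equation}\label{min}
\Theta=\min_{a>0}\Big(\frac{a^2}{2\sigma^2}+\kappa(\vn a)^{-1/H}\Big),
\end{equation}
with the minimum at $a=A$. For $H>1/2$ put $\mu=\sqrt{(4H-2)\log(1/\vn)}$, so that $\mu=A(\vn/(1-H))^{1-H}$.

\medskip\noindent{\it Step 1: $-\log\phi\le(1+o(1))\Theta\Lambda$.} For $H<1/2$ this is \eqref{upper}. Let $H>1/2$, and take $h,f,s_j$ from Lemma \ref{Lshift} with $q=2$. By \eqref{fprime} we have $(f^{1/H})'\ge(1+\eta)A^{1/H}$. Put $\gamma'=\gamma+\eta\vn/2$. For $s\le t\le T$, H\"older's inequality gives
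$$f(t)\ge\big(f(s)^{1/H}+(1+\eta)A^{1/H}(t-s)\big)^H\ge\gamma'f(s)+\big(1-\gamma'^{\frac1{1-H}}\big)^{1-H}(1+\eta)^HA(t-s)^H.$$
Since $(1+\eta)^H(1-\eta/2)^{1-H}>1$, there is $b=b(H,\eta)>1$ such that, for small $\vn$,
\begin{equation}\label{room}
f(t)-\gamma'f(s)\ge\max\{\vn f(t)/2,\ b\mu(t-s)^H\}.
\end{equation}
Let $S$ be the set of paths $z$ with $|z|\le\eta f/2$ on $[0,T]$ and, for every $j$ with $s_j<T$,
$$|z(t)-z(s)|\le\max\{\vn f(s_j)/2,\ b\mu(t-s)^H\},\qquad0\le s\le t\le s_{j+1}.$$
For $z\in S$ and $s\le t\le T$, \eqref{room} yields
$$(f+z)(t)-\gamma(f+z)(s)=\big[f(t)-\gamma'f(s)+z(t)-z(s)\big]+\vn\big[\eta f(s)/2+z(s)\big]\ge0.$$
So $B-h\in S$ implies survival. By F3, Lemmas \ref{Ltube} and \ref{Lcell}, and \eqref{sums},
$$-\log\PP(B\in S)\le CA^{-1/H}\Lambda+C(\vn A)^{-1/H}e^{-\mu^2/2}\Lambda\le C\vn^{2H-2}\Lambda=o(A^2\Lambda).$$
Now use \eqref{sym} and let $\eta\downarrow0$.

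\medskip\noindent{\it Step 2: the mean surviving path.} Let $\Ev$ be the survival event and $M(t)=\sup_{s\le t}V(s)$. From now on set
$$h=\EE(B\mid\Ev),\qquad f=\EE(V\mid\Ev),\qquad m=\EE(M\mid\Ev),\qquad a=\sigma\|h\|/\sqrt\Lambda.$$
On $\Ev$ we have $\gamma M\le V\le M$, so $0\le f\le m\le f/\gamma$. By Lemma \ref{Lent},
\begin{equation}\label{energy}
-\log\phi\ge\frac{a^2\Lambda}{2\sigma^2},
\end{equation}
and hence $a=O(A)$ by Step 1.

Take $\delta\to0$ such that $n=\Lambda/\delta$ is an integer. Put $t_j=t_-e^{j\delta}$ for $j\in\mathbb Z$, and $\ell(z)=n^{-1}\sum_{j=0}^{n-1}t_j^{-H}z(t_j)$. Then
$$\Var\ell(B)\le\frac1n\sum_{j\in\mathbb Z}\rho(j\delta)=\frac{\sigma^2+o(1)}\Lambda,$$
so $\ell(h)\le a(1+o(1))$ by F2 and the Cauchy--Schwarz inequality. We also have
$$t^{-H}(u/\vn+ct)\le A\big((t_-/t)^H+(t/t_+)^{1-H}\big),\qquad t^{-H}|h(t)|\le\|h\|.$$
For both $z=f$ and $z=m$ it follows that $\ell(z)\le a+o(A)$ and $t_n^{-H}z(t_n)=O(A\sqrt\Lambda)$. Shifting the summation index, we get
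\begin{equation}\label{abel}
\frac1n\sum_{j=0}^{n-1}\frac{z(t_{j+1})-\gamma z(t_j)}{t_j^H}\le(e^{H\delta}-\gamma)\ell(z)+\frac{\delta e^{H\delta}}\Lambda\,\frac{z(t_n)}{t_n^H}\le(\vn+H\delta)(a+o(A)).
\end{equation}

\noindent{\it Step 3: the lower bound for $H<1/2$.} Here $\vn A^2\to\infty$, so we may choose $\delta$ with $\delta A^2\to\infty$ and $\delta/\vn\to0$. On $\Ev$, the oscillation of $V$ over $[t_j,t_{j+1}]$ is at most $M(t_{j+1})-\gamma M(t_j)$. Let $\kappa'<\kappa$. By Lemma \ref{Lent} and $t_{j+1}-t_j\ge\delta t_j$, followed by Jensen's inequality and \eqref{abel},
\begin{align*}
-\log\phi&\ge\frac{a^2\Lambda}{2\sigma^2}+\kappa'\delta\sum_{j=0}^{n-1}\Big(\frac{m(t_{j+1})-\gamma m(t_j)}{t_j^H}\Big)^{-1/H}-Cn\\
&\ge\Lambda\Big(\frac{a^2}{2\sigma^2}+\kappa'\big(\vn(a+o(A))\big)^{-1/H}-o(A^2)\Big).
\end{align*}
By \eqref{min} and $a=O(A)$, this is at least $(\kappa'/\kappa-o(1))\Theta\Lambda$. Let $\kappa'\uparrow\kappa$.

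\medskip\noindent{\it Step 4: the lower bound for $H>1/2$.} Choose $\delta\sim\vn/(1-H)$ and put
$$\xi_j=\frac{V(t_{j+1})-\gamma V(t_j)}{(t_{j+1}-t_j)^H},\qquad0\le j<n.$$
These variables are nonnegative on $\Ev$, and $\xi_j$ is $\FF_{t_{j+1}}$-measurable. Up to a constant, $\xi_j$ is a normalized increment of $B$ plus a Gaussian term with standard deviation $\vn(e^\delta-1)^{-H}\to0$. By F1, its conditional variance given $\FF_{t_{j+1-k}}$ therefore tends to $\int_{1-k}^1K(1,y)^2dy$, uniformly in $j$. This integral tends to $1$ as $k\to\infty$. So for each $\eta\in(0,1/4)$, Lemma \ref{Lcount} applies with a fixed $k$. By Step 1,
$$e^{(1-\eta)\mu^2/2}\log(1/\phi)\le C\vn^{-(1-\eta)(2H-1)}A^2\Lambda=o(\Lambda/\vn)=o(n).$$
Thus, given $\Ev$, the expected number of $j$ with $\xi_j<(1-2\eta)\mu$ is eventually at most $2\eta n$. Together with \eqref{abel} for $z=f$, this gives
$$(1-2\eta)^2\mu\le\frac1n\sum_j\EE(\xi_j\mid\Ev)\le\delta^{-H}(\vn+H\delta)(a+o(A))=\delta^{1-H}(a+o(A)).$$
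Since $\mu\sim\delta^{1-H}A$ and $\eta$ is arbitrary, $a\ge(1-o(1))A$. By \eqref{energy} the proof is complete. \QED

\prooftheo{T2} $i)$ Fix $\gamma<1$. By self-similarity we may assume that $\min\{T,c^{-1/(1-H)}\}=1$. Then $c\le1\le T$, and $c=1$ if $T>1$. Put $u=e^{-HR}$ and
$$F(R)=-\log\PP\big(B\in\CC([1,e^R])\big).$$
The interval $[1,e^R]$ can be replaced here by any of its dilates.

By F2, the function $u/\vn+ct$ agrees on $[e^{-R},1]$ with an element of $\HH$ whose norm is bounded uniformly in $R$. So \eqref{cone}, \eqref{CM} and \eqref{upper} with $A=1$ give, for large $R$,
\begin{equation}\label{comp1}
\sqrt{F(R)}\le\sqrt{-\log\phi_{\gamma,T}(u)}+C\le C\sqrt R.
\end{equation}
Conversely, let $a=e^{-R-\sqrt R}$ and $b=e^{\sqrt R}$. By the Borell--TIS inequality, outside an event of probability $e^{-R^2}$ we have $|B|\le u/2$ on $[0,a]$ and $|B(t)|\le\vn t/2$ for $t\ge b$. Suppose that in addition $B\in\CC([a,b])$. We claim that
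$$u+c\vn t+B(t)-\gamma B(s)\ge0,\qquad0\le s\le t\le T,$$
which implies survival. For $t\le a$ this is clear. For $t\in[a,b]$ use the cone condition if $s\ge a$, and $B(t)\ge0$ if $s<a$. For $t>b$ we have $c=1$ and $\gamma B(s)\le\max\{u,\vn t\}/2$, because $\gamma B\le B(b)$ on $[a,b]$. Hence
\begin{equation}\label{comp2}
\phi_{\gamma,T}(u)\ge e^{-F(R+2\sqrt R)}-e^{-R^2}.
\end{equation}
By \eqref{comp1} and \eqref{comp2}, it suffices to show that $F(R)/R$ converges. The limit is then $\theta_H(\gamma)$.

Let $R'\in[R^2,R^4]$ and $k=\lfloor R'/(R+2\sqrt R)\rfloor$. For $0\le j<k$ put $r_j=j(R+2\sqrt R)$ and $I_j=[e^{r_j},e^{r_j+R}]$. Define $B_j$ by restricting the integral in F1 to $\log|y|\in(r_j-\sqrt R,\,r_j+R+\sqrt R)$. The processes $B_j$ are independent. For $t\in I_j$,
$$\Var\big(t^{-H}(B-B_j)(t)\big)\le\int_{|\log|y||\ge\sqrt R}K(1,y)^2dy\le Ce^{-\sqrt R/C}.$$
The increments of $t^{-H}(B-B_j)(t)$ are dominated in $L^2$ by those of $t^{-H}B(t)$. Apply F4 in the variable $\log t$. Outside an event of probability $e^{-R^5}$, we get $|B-B_j|\le\vn t^H/(8R)$ on $I_j$ for all $j$.

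For a large $N=N(H,\vn)$, the functions
$$h_j(t)=\frac1{R\sigma^2}\int_{e^{r_j}/N}^{Ne^{r_j+R}}\Sigma(t,s)s^{-H-1}ds$$
satisfy $|h_j(t)-t^H/R|\le\vn t^H/(4R)$ on $I_j$, and $\|h_j\|^2\le C/R$. Outside the exceptional event, \eqref{tube} gives $h_j\pm(B-B_j)\in\CC(I_j)$, and therefore
$$B\in\CC(I_j)\ \Longrightarrow\ B_j+h_j\in\CC(I_j)\ \Longrightarrow\ B+2h_j\in\CC(I_j).$$
By \eqref{CM} and \eqref{comp1}, the last event has probability at most $Ce^{-F(R)}$. Independence now yields
$$e^{-F(R')}\le e^{-R^5}+\big(Ce^{-F(R)}+e^{-R^5}\big)^k.$$
As $F(R')\le CR^4$, it follows that $F(R')\ge k(F(R)-C)-1$. Thus $F(R')/R'\ge F(R)/R-CR^{-1/2}$, and the limit exists by Lemma \ref{Llim}. Since $W_\gamma\ge W_0$, we have $\theta_H(\gamma)\ge\theta_H(0)$, and $\theta_H(0)=1-H$ by \cite{Mol}.

$ii)$ For fixed $\gamma,c,T$ we have $\Lambda\sim H^{-1}\log(1/u)$ as $u\downarrow0$. So for $H\ne1/2$ the uniformity in Theorem \ref{T1} gives $\theta_H(\gamma)\sim\Theta_H(\gamma)$. For $H=1/2$ use \eqref{tax}. \QED

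We next prepare the proofs of Theorem \ref{T3} $i)$ and Theorem \ref{T4} $ii)$. Let $H<1/2$. For an interval $I$, a continuous function $x$ and $c>0$, put
$$p(I,x,c)=\PP\big(B(s)-B(t)\le x(s)+c(t-s)\text{ for all }s\in I,\ t\ge s\big).$$
Let $p_*(I,x,c)\le p(I,x,c)$ be the same probability with $|B(s)-B(t)|$ on the left. For constants $x,c>0$, self-similarity and the Borell--TIS inequality give
\begin{equation}\label{line}
\PP\big(|B(t)|>x+ct\text{ for some }t\ge0\big)\le C\exp\big(-c^{2H}x^{2-2H}/C\big).
\end{equation}
If $x\ge c$, then $p_*([0,1],x,c)\ge\PP(|B(t)|\le(x+ct)/4\text{ for all }t)$. By monotonicity, Lemma \ref{Ltube} and \eqref{line}, we thus have
\begin{equation}\label{unit}
-\log p_*([0,1],x,c)\le\begin{cases}C\min\{x,c\}^{-1/H}&\text{for all }x,c>0,\\ C\exp(-x^{2-2H}/C)&\text{for fixed $c$ and large }x.\end{cases}
\end{equation}
By F3 and stationarity of the increments, these bounds add up over unit intervals.

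The following lemma shows that $\log p$ is nearly additive over long blocks. The events defining $p$ are not symmetric, so F3 gives no lower bound. We join independent paths by convex combinations instead, which preserves the constraints, and we restore the lost variance with a further independent path.

\begin{lem}\label{Lglue}
Let $H<1/2$, $\alpha=(1-2H)/8$ and $\beta=\alpha H/4$. For $L\ge L_0(H)$ put $g=L^{1-\alpha}$, $\eta_L=L^{-\beta}$ and $e_L=\exp(-L^{1+2\alpha})$. Let $0=s_0<\dots<s_k\le L^3$ with $s_j-s_{j-1}\ge L$ and $k\le L^\beta$. Put
$$I=[0,s_k],\qquad I_j^-=[s_{j-1}+g,s_j-g],\qquad I_j^+=[s_{j-1}-g,s_j+g]\cap I.$$
Then, for every continuous $x$ and every $c>0$,
\begin{align}
p(I,x,c)&\le\prod_{j=1}^k\big(p(I_j^-,x+2\eta_L,c+2\eta_L)+e_L\big)+e_L,\label{glue1}\\
p(I,x+2\eta_L,c+2\eta_L)&\ge e^{-CkL^{1-\beta}}\prod_{j=1}^kp(I_j^+,x,c)-e_L.\label{glue2}
\end{align}
\end{lem}

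\prooflem{Lglue} Let $\chi:\R\to[0,1]$ have Lipschitz constant at most $2/g$. Put $B^\chi(t)=\int K(t,y)\chi(y)\,dZ(y)$ and
$$D(s,\tau)=B^\chi(s+\tau)-B^\chi(s)-\chi(s)\big(B(s+\tau)-B(s)\big).$$
Then
$$\EE D(s,\tau)^2\le\int K(\tau,y)^2\min\{1,4y^2/g^2\}\,dy\le C\tau^2\max\{g,\tau\}^{2H-2}.$$
For $\tau\ge g$ this follows from $\int K(\tau,y)^2dy=\tau^{2H}$. For $\tau<g$, the range $|y|\le2\tau$ contributes at most $16\tau^{2H+2}g^{-2}$, and elsewhere $K(\tau,y)^2\le C\tau^2|y|^{2H-3}$.

Apply F4 to $D(s,\tau)/(1+\tau)$ on the squares $[i,i+1]\times[l,l+1]$, $0\le i\le L^3$, $l\ge0$, with $v=C\max\{g,l\}^{H-1}$ and $y=g^{-\alpha}$. Since $2-2H-2\alpha=1+6\alpha$, the probabilities sum to at most $\exp(-g^{1+4\alpha})$, which is at most $e_L/(k+1)$. Also $g^{-\alpha}\le\eta_L/(k+1)$. So, outside an event of probability $e_L/(k+1)$,
\begin{equation}\label{comm}
|D(s,\tau)|\le\frac{\eta_L}{k+1}(1+\tau)\qquad\text{for all }s\in I,\ \tau\ge0.
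\end{equation}

To prove \eqref{glue1}, take $\chi_j$ equal to $1$ on $I_j^-$ and to $0$ outside $(s_{j-1},s_j)$. The processes $B^{\chi_j}$ are independent. When \eqref{comm} holds for $\chi_j$, the constraints on $I_j^-$ pass from $B$ to $B^{\chi_j}$, and back to $B$, with $x$ and $c$ increased by $\eta_L$ at each passage. This gives \eqref{glue1}.

To prove \eqref{glue2}, take the following partition of unity $\chi_1,\dots,\chi_k$ on $\R$. On each zone $[s_j-g,s_j+g]$, $1\le j<k$, let
$$\chi_j(y)=1-\chi_{j+1}(y)=\cos^2\big(\pi(y-s_j+g)/(4g)\big).$$
On the $j$th component of the complement of the zones let $\chi_j=1$. Put $\chi_0=(1-\sum_{j\ge1}\chi_j^2)^{1/2}$, which vanishes outside the zones. All these functions have Lipschitz constant at most $2/g$. Let $B_0,\dots,B_k$ be built as in F1 from independent copies of $Z$. Since $\sum_{j\ge0}\chi_j^2=1$, the process $\widetilde B=\sum_{j\ge0}B_j^{\chi_j}$ is an fBm.

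For $j\ge1$, require $B_j$ to satisfy the constraints defining $p(I_j^+,x,c)$. Require also that $|B_0(t)-B_0(s)|\le\eta_L(1+t-s)$ for all $s$ in the zones and $t\ge s$. By \eqref{unit}, this last event has probability at least $\exp(-Ckg\eta_L^{-1/H})\ge\exp(-CkL^{1-\beta})$. On the intersection of these independent events, and outside an event of probability $e_L$, \eqref{comm} gives
$$\widetilde B(s)-\widetilde B(t)\le\sum_{j=1}^k\chi_j(s)\big(x(s)+c(t-s)\big)+2\eta_L(1+t-s),\qquad s\in I,\ t\ge s.$$
As $\sum_{j\ge1}\chi_j=1$, this proves \eqref{glue2}. \QED

\prooftheo{T3} $i)$ For constants $x,c>0$ and $L\ge1$ put $\lambda_L(x,c)=-L^{-1}\log p([0,L],x,c)$. These functions are convex in $(x,c)$, since Gaussian measures are log-concave. By \eqref{unit} they are locally bounded, uniformly in $L$. Hence they are locally Lipschitz, uniformly in $L$.

Let $r=\sqrt{1+\beta}$ and $L'\in[L^r,L^{r^2}]$. Apply \eqref{glue1} with $s_j=j(L+2g)$ and $k=\lfloor L'/(L+2g)\rfloor$. By \eqref{unit} the terms $e_L$ are negligible, and we obtain
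$$L'\lambda_{L'}(x,c)\ge k\big(L\lambda_L(x,c)-CL\eta_L\big)-1.$$
Thus $\lambda_{L'}\ge\lambda_L-CL^{1-r}$. By Lemma \ref{Llim}, $\lambda_L$ converges to a convex function $\lambda(x,c)$, and the convergence is locally uniform. The limit is nonincreasing in $x$, and it is integrable at infinity by \eqref{unit}. The increments $B(j)-B(j+1)$ are negatively correlated. So Slepian's inequality, used as in \cite[Lemma 4.3]{Gas}, gives $\lambda(x,c)\ge-\log\PP(B(1)\le x+c)>0$.

It remains to compare $\phi_{1,T}(u)$ with $p$. Let $\eta\in(0,1)$. If $|B(t)|\le c\eta(T+t)/4$ for all $t$, then $|B(t)-B(s)|\le c(t-s)$ whenever $s\le(1-\eta)T$ and $t\ge T$. By \eqref{line},
$$p([0,T],u,c)\le\phi_{1,T}(u)\le p([0,(1-\eta)T],u,c)+C\exp(-T^{2-2H}/C).$$
Since $2-2H>1$, the claim follows with $\lambda(u)=\lambda(u,c)$.

$ii)$ Put $\mu=\sqrt{(4H-2)\log T}$ and $a=H((1-H)/u)^{1/H-1}\mu^{1/H}$. Then $\min_{\tau>0}\tau^{-H}(u+a\tau)=\mu$, with the minimum at $\tau_*=Hu/((1-H)a)$. By \cite{NVV}, the function
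$$w(s)=\frac{(s(1-s))^{1/2-H}}{2H\,\Gamma(3/2-H)\Gamma(H+1/2)}$$
satisfies $H(2H-1)\int_0^1w(s)|t-s|^{2H-2}ds=1$ for $t\in(0,1)$. Put
$$\mathcal K=\int_0^1w(s)\,ds=\frac{\Gamma(3/2-H)}{2H\,\Gamma(H+1/2)\Gamma(3-2H)}.$$
We have to show that $-\log\phi_{1,T}(u)\sim\frac12\mathcal Ka^2T^{2-2H}$.

The variable $G=\int_0^1w\,dB$ has variance $\mathcal K$, and $\EE(B(t)G)=t$ on $[0,1]$. By scaling, there is $h\in\HH$ with $h(t)=(1+\eta)at$ on $[0,T]$ and $\|h\|^2=(1+\eta)^2\mathcal Ka^2T^{2-2H}$. Survival occurs if $z=B-h$ satisfies
$$|z(t)-z(s)|\le\max\{u,(1+\eta)^H\mu(t-s)^H\},\qquad0\le s\le t\le T,$$
because the right-hand side is at most $u+(1+\eta)a(t-s)$. By \eqref{sym} and Lemma \ref{Lcell},
$$-\log\phi_{1,T}(u)\le\tfrac12\|h\|^2+CT^{2-2H}.$$
As $a\to\infty$, this gives the upper bound.

For the lower bound let $\Ev$ be the survival event, and now set $h=\EE(B\mid\Ev)$. Take $\delta\sim\tau_*$ such that $n=T/\delta$ is an integer. The variables
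$$\xi_j=\delta^{-H}\big(u+c\delta+B((j+1)\delta)-B(j\delta)\big),\qquad0\le j<n,$$
are nonnegative on $\Ev$. Lemma \ref{Lcount} applies as in Step 4 above, and the upper bound shows that $e^{(1-\eta)\mu^2/2}\log(1/\PP(\Ev))=o(T)=o(n)$. Let $v\ge0$ be continuous on $[0,1]$ with integral $1$. As $\eta$ is arbitrary,
$$\frac1n\sum_jv(j/n)\,\EE(\xi_j\mid\Ev)\ge(1-o(1))\mu.$$
The left-hand side equals $(1-H+o(1))\mu+\delta^{1-H}\ell(h)$, where
$$\ell(z)=\frac1T\sum_jv(j/n)\big(z((j+1)\delta)-z(j\delta)\big).$$
Since $\delta^{1-H}a\sim H\mu$, we get $\ell(h)\ge(1-o(1))a$. Moreover,
$$\Var\ell(B)\sim T^{2H-2}Q(v),\qquad Q(v)=H(2H-1)\int_0^1\!\!\int_0^1v(s)v(t)|t-s|^{2H-2}ds\,dt.$$
So Lemma \ref{Lent} gives $-\log\PP(\Ev)\ge\frac12\|h\|^2\ge(1-o(1))a^2T^{2-2H}/(2Q(v))$. Take $v$ proportional to $\min\{w,N\}$ and let $N\to\infty$. Then $Q(v)\to1/\mathcal K$, which completes the proof. \QED

\prooftheo{T4} $i)$ By \eqref{Lambda},
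$$\Lambda=\frac1H\log\big(\vn A^{1/(1-H)}\big)+O(1)=\frac{\log\log(1/\vn)}{2H(1-H)}+O(1),$$
and the claim follows from Theorem \ref{T1}.

$ii)$ Put $n=1/\vn$. We first show that for fixed $u,b>0$ and $x(s)=u+bs/n$,
\begin{equation}\label{profile}
-\frac1n\log p([0,\infty),x,c)\to\int_0^\infty\lambda(u+bs)\,ds.
\end{equation}
Fix a small $\vartheta>0$ and an integer $k$ with $k\vartheta$ large. Apply Lemma \ref{Lglue} with $L=\vartheta n$, $s_j=jL$ for $j<k$, and $s_k=n^2$. In \eqref{glue1} bound the last factor by $2$. By the locally uniform convergence of $\lambda_L$, the lower limit in \eqref{profile} is at least $\vartheta\sum_{j=1}^{k-1}\lambda(u+bj\vartheta)$.

For the upper limit use \eqref{glue2} with $(x-2\eta_L,c-2\eta_L)$ in place of $(x,c)$, and estimate its last factor by \eqref{unit} and F3. By \eqref{unit} and a union bound, the constraints with $s\ge n^2$ fail with probability at most $\exp(-n^{2-2H}/C)$, which is negligible. So the upper limit is at most
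$$\vartheta\sum_{j=0}^{k-2}\lambda(u+bj\vartheta)+C\int_{(k-2)\vartheta}^\infty\exp\big(-(bs)^{2-2H}/C\big)\,ds.$$
Letting $k\to\infty$ and then $\vartheta\downarrow0$ proves \eqref{profile}.

By \eqref{cone}, survival means that
$$B(s)-B(t)\le u+\frac{cs+B(s)}n+c(t-s)\qquad\text{for all }s\le t.$$
Let $0<\eta<\min\{u,c\}$. By \eqref{line}, we have $|B(s)|\le\eta(n+s)$ for all $s$, outside an event of probability $C\exp(-n^{2-2H}/C)$. Up to this negligible error, $\phi_{\gamma,\infty}(u)$ therefore lies between the probabilities in \eqref{profile} with $(u,b)$ replaced by $(u-\eta,c-\eta)$ and by $(u+\eta,c+\eta)$. Let $\eta\downarrow0$. The convergence is locally uniform because the functions are monotone in $u$ and the limit is continuous.

$iii)$ Rescale time by $u/(c\vn)$ and space by $u/\vn$ in \eqref{cone}. Then $\phi=\phi_{\gamma,\infty}(u)$ is the probability of $\Ev=\{V\in\CC([0,\infty))\}$, where now
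$$V(t)=1+t+\nu B(t),\qquad\nu=(u/\vn)^{H-1}c^{-H}.$$
Put $N=(\nu/\vn)^{1/H}=u^{1-1/H}/(c\vn)$. Our assumptions say that $\vn N\to\infty$ and $1/(\nu^2N)\to y$.

Let $h$ be admissible in the definition of $\mathcal J(y)$, with a finite value, and put $f=1+t+h$. By \eqref{tube}, the event $|\nu B-h|\le\vn f/2$ implies $\Ev$. Apply \eqref{sym} and Lemma \ref{Ltube} with $w=\vn f/\nu$. Here $z_j=N(s_{j+1}-s_j)f(s_j)^{-1/H}$. Hence
$$\frac1N\sum_jz_j\le qs_1+q\int_0^\infty f^{-1/H}dt,$$
and $N^{-1}\sum_j\min\{z_j,1\}\to0$ by dominated convergence. Letting $s_1\downarrow0$, $q\downarrow1$ and $\kappa'\downarrow\kappa$, we get $\limsup N^{-1}\log(1/\phi)\le\mathcal J(y)$.

For the converse put $h=\nu\,\EE(B\mid\Ev)$ and $m(t)=\EE(\sup_{s\le t}V(s)\mid\Ev)\ge1$. Fix $S>0$ and take the grid $t_j=j\delta$ on $[0,S]$, with $S/\delta$ an integer, $\delta N\to\infty$ and $\delta/\vn\to0$. Let $\widetilde m$ be the step function equal to $m(t_j)+(m(t_{j+1})-m(t_j))/\vn$ on $[t_j,t_{j+1})$. As in Step 3 above, Lemma \ref{Lent} gives, for $\kappa'<\kappa$,
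\begin{equation}\label{cross}
\frac{\log(1/\phi)}N\ge\frac{\|h\|^2}{2\nu^2N}+\kappa'\int_0^S\widetilde m^{-1/H}dt-\frac{CS}{\delta N}.
\end{equation}
In particular $\|h\|$ is bounded, and it tends to $0$ if $y=\infty$. Take a subsequence along which the left-hand side tends to its lower limit and $h$ converges weakly in $\HH$ to some $h_\infty$. The convergence is locally uniform, since $|h(t)-h(s)|\le\|h\||t-s|^H$.

From $\gamma m\le1+t+h\le m$ we see that $m\to1+t+h_\infty$ locally uniformly. So $h_\infty$ is admissible. Also $\widetilde m\ge1$ and $\int_0^S|\widetilde m-m|\,dt\le2(\delta/\vn)m(S)\to0$. Pass to the limit in \eqref{cross}, using weak lower semicontinuity of the norm, and then let $S\to\infty$ and $\kappa'\uparrow\kappa$. This gives $\liminf N^{-1}\log(1/\phi)\ge\mathcal J(y)$. \QED

\section{Appendix: Estimates for Constrained Gaussian Paths}

The first two lemmas bound the probability of symmetric constraints from below. Lemma \ref{Ltube} is a non-asymptotic form of the weighted small ball estimate in \cite{LifL}.

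\begin{lem}\label{Ltube}
For $\kappa'>\kappa$ and $q>1$ there is $C=C(H,\kappa',q)$ with the following property. Let $w>0$ be nondecreasing on $[0,T]$. Let $s_0=0$, $s_j=s_1q^{j-1}>0$ for $j\ge1$, and $z_j=(s_{j+1}-s_j)w(s_j)^{-1/H}$. Then
$$-\log\PP\big(|B|\le w/2\text{ on }[0,T]\big)\le\sum_{s_j<T}\big(\kappa'z_j+C\min\{z_j,1\}\big).$$
\end{lem}

\prooflem{Ltube} Choose $\eta\in(0,1)$ with $(1-\eta)^{-1/H}\kappa<\kappa'$. It suffices that, for each $j$, we have $|B(s_j)|\le\eta w(s_j)/2$ and $|B-B(s_j)|\le(1-\eta)w(s_j)/2$ on $[s_j,s_{j+1}]$. By F3 and scaling, the left-hand side is at most $\sum_jF(z_j)$, where
$$F(z)=-\log\PP\Big(\sup_{[0,z]}|B|\le\frac{1-\eta}2\Big)-\log\PP\Big(\Big|B\Big(\frac z{q-1}\Big)\Big|\le\frac\eta2\Big).$$
The function $F$ is finite and nondecreasing. It is $O(z)$ as $z\downarrow0$ by Gaussian tail bounds, and $F(z)\sim(1-\eta)^{-1/H}\kappa z$ as $z\to\infty$ by \eqref{kappa}. The claim follows. \QED

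\begin{lem}\label{Lcell}
For $b>1$ there is $C=C(H,b)$ such that, for all $\mu\ge C$ and $x,S>0$,
$$-\log\PP\big(|B(t)-B(s)|\le\max\{x,b\mu(t-s)^H\}\text{ for }0\le s\le t\le S\big)\le CSx^{-1/H}e^{-\mu^2/2}.$$
\end{lem}

\prooflem{Lcell} For each $r=2^{-i}S$, $i\ge1$, split the pairs with $r<t-s\le2r$ into $S/r$ cells, in each of which $t$ ranges over an interval of length $r$. On each cell it suffices that $|B(t)-B(s)|/(t-s)^H\le z$, where $z=\max\{b\mu,x(2r)^{-H}\}$. By scaling and the Borell--TIS inequality, for large $\mu$ this fails with probability at most
$$e^{-(z-C)^2/2}\le z^{-2/H}e^{-z^2/(2b^2)}\le\min\{1,4r^2x^{-2/H}\}\,e^{-\mu^2/2}\le\tfrac12.$$
Now use F3 and $\sum_r(S/r)\min\{1,4r^2x^{-2/H}\}\le CSx^{-1/H}$. \QED

The next lemma shows that the cost of moving the mean and the cost of reducing the oscillations add up, for an arbitrary event.

\begin{lem}\label{Lent}
Let $\Ev$ be an event of positive probability and $h(t)=\EE(B(t)\mid\Ev)$. Then $h\in\HH$ and $-\log\PP(\Ev)\ge\|h\|^2/2$. Moreover, for $\kappa'\in(0,\kappa)$ there is $C=C(H,\kappa')$ such that, for every continuous function $g$ and all $0\le t_0<\dots<t_n$,
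$$-\log\PP(\Ev)\ge\frac{\|h\|^2}2+\kappa'\sum_{j=0}^{n-1}(t_{j+1}-t_j)\big(\EE(\osc_j(B+g)\mid\Ev)\big)^{-1/H}-Cn.$$
Here $\osc_j$ denotes the maximum minus the minimum over $[t_j,t_{j+1}]$.
\end{lem}

\prooflem{Lent} Let $G$ be the orthogonal projection of $1_\Ev/\PP(\Ev)$ onto the closed linear span of $B$. Then $h(t)=\EE(B(t)G)$ and $\|h\|^2=\EE G^2=\EE(G\mid\Ev)$. For any measurable functional $F\ge0$, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{DV}
\EE e^{F(B+h)}=\EE e^{F(B)+G-\|h\|^2/2}\ge\PP(\Ev)\exp\big(\EE(F(B)\mid\Ev)+\|h\|^2/2\big).
\end{equation}
Taking $F=0$ gives the first inequality.

Now take $F(z)=\kappa'\sum_j(t_{j+1}-t_j)(\osc_j(z+g))^{-1/H}$. Given $\FF_{t_j}$, the process $(B+h+g)(t_j+\cdot)$ is a known function plus an independent copy of $\mathcal R$. By Anderson's inequality, used as in \cite{LL}, its oscillation is conditionally stochastically larger than $(t_{j+1}-t_j)^HO$, where $O$ is the oscillation of $\mathcal R$ on $[0,1]$. Successive conditioning yields
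$$\EE e^{F(B+h)}\le\big(\EE\exp(\kappa'O^{-1/H})\big)^n.$$
If $O\le x$, then $\mathcal R$ stays in one of $C_\eta$ deterministic intervals of length $(1+\eta)x$. By Anderson's inequality again,
$$\PP(O\le x)\le C_\eta\,\PP\Big(\sup_{[0,1]}|\mathcal R|\le(1+\eta)x/2\Big).$$
For small $\eta$, F1 then shows that $\EE\exp(\kappa'O^{-1/H})<\infty$. Insert this bound in \eqref{DV}, and apply Jensen's inequality to the convex function $x^{-1/H}$. \QED

The following is a form of the entropic repulsion argument of \cite{BDZ}, adapted to a filtration.

\begin{lem}\label{Lcount}
Let $\eta\in(0,1/4)$, $k\ge1$, and let $(\mathcal G_j)_{j\in\mathbb Z}$ be a filtration. For $0\le j<n$, let $\xi_j$ be $\mathcal G_j$-measurable and, given $\mathcal G_{j-k}$, Gaussian with standard deviation in $[1-\eta,2]$. Suppose that all $\xi_j$ are nonnegative on an event $\Ev$ of positive probability. Then, for $\mu\ge\mu_0(\eta)$,
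$$\sum_j\PP\big(\xi_j<(1-2\eta)\mu\mid\Ev\big)\le\eta n+ke^{(1-\eta)\mu^2/2}\log\frac1{\PP(\Ev)}.$$
\end{lem}

\prooflem{Lcount} Let $\Psi$ be the standard normal tail function. Put $x=(1-2\eta)\mu$ and $p=e^{-(1-\eta)\mu^2/2}$, and choose $b>0$ with $\Psi(b/2)\le\eta/2$. For large $\mu$ we have $p\le\Psi((x+b)/(1-\eta))$. Define
$$U_j=1_{\{\xi_j\ge0\}}\exp\big(p(1_{\{\xi_j<x\}}-\eta)\big).$$
If the conditional mean of $\xi_j$ is at most $x+b$, then $\EE(U_j\mid\mathcal G_{j-k})\le(1-p)e^p\le1$. Otherwise
$$\EE(U_j\mid\mathcal G_{j-k})\le e^{-p\eta}\big(1+(e^p-1)\eta/2\big)\le1.$$
So the product of the $U_j$ over any residue class modulo $k$ has mean at most $1$. By H\"older's inequality and then Jensen's inequality,
$$1\ge\EE\prod_jU_j^{1/k}\ge\PP(\Ev)\exp\Big(\frac pk\Big(\sum_j\PP(\xi_j<x\mid\Ev)-\eta n\Big)\Big),$$
which is the claim. \QED

We finish with an elementary criterion of superadditive type.

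\begin{lem}\label{Llim}
Let $r>1$ and $a>0$, and let $b(R)$ be bounded for large $R$. Suppose that $b(R')\ge b(R)-CR^{-a}$ for all large $R$ and all $R'\in[R^r,R^{r^2}]$. Then $b(R)$ converges as $R\to\infty$.
\end{lem}

\prooflem{Llim} Every $R'\ge R^r$ has the form $R_1^{r^m}$ with $R_1\in[R^r,R^{r^2}]$ and an integer $m\ge0$. Iterating the assumption gives $b(R')\ge b(R)-C\sum_{i\ge0}R^{-ar^i}$. The sum tends to $0$ as $R\to\infty$, so $\liminf b\ge\limsup b$. \QED

\end{document}
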